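\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\T}{\mathsf{T}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\Fr}{\mathrm{F}}
\allowdisplaybreaks

\title{A necessary and sufficient condition for normal approximation\\ in bipartite experiments}
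\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bipartite experiment randomizes one population and observes another. Lu, Shi, Fang, Zhang and Ding proved that the H\'ajek estimator of the total treatment effect is asymptotically normal if the outcomes are bounded, the graph is sparse and the variance is not too small. We replace these requirements by an eigenvalue condition. First, we prove a Berry--Esseen bound for arbitrary graphs and outcomes. When outcome degrees are bounded and the usual linearization applies, our condition holds if and only if the estimator is asymptotically normal and every intervention unit is negligible. Second, we show that in each arm the variance estimator is ratio-consistent if and only if the condition holds for that arm. Its consistency therefore implies asymptotic normality. Third, we show that the condition for an arm is equivalent to the negligibility of a matrix computed from the observed data. Fourth, we use this matrix to construct confidence intervals that remain valid when normality fails.
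\end{abstract}

\section{Introduction to normal approximation in bipartite experiments}

A marketplace may randomize prices over items and record the responses of customers. A regulator may randomize equipment over power plants and record the health of neighborhoods. Such studies are bipartite experiments \citep{zigler}. A known graph links $m$ intervention units to $n$ outcome units, and outcome units with a common neighbor are dependent. Let $d$ be the largest degree of an outcome unit and $\Delta$ the largest degree of an intervention unit.

\citet{lu} analyzed the H\'ajek estimator of the total treatment effect without an outcome model. They showed that it is consistent if the outcomes are bounded, $d=O(1)$ and $\Delta=o(n)$. Their main result, Theorem~3.2, gives asymptotic normality under two further conditions. Each intervention unit must share outcome units with only boundedly many others, and the asymptotic variance $v_n$ must satisfy
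\begin{equation}\label{eq:lu}
v_n/\{m^{1/2}(\Delta/n)^2\}\to\infty.
\end{equation}
Other limit theorems for general graphs also restrict the degrees. \citet{kurennoy}, following \citet{harshaw}, assumes $\Delta^4d^{10}=o(n)$ for a linear estimator. The dependency graph theorem of \citet{janson} needs $(n/\Delta)^{1/s}\Delta/(nv_n^{1/2})\to0$ for some integer $s\ge3$. When $v_n$ has order $1/n$, all of these conditions require $\Delta=o(n^{1/2})$.

Finer results exist for special structures. For two-sided designs, \citet{tian} give sufficient conditions that allow the first-order projection to vanish. Under sampling models for arrays, \citet{menzel} exhibits non-normal limits, and \citet{hounyo} and \citet{leminh} propose diagnostics for them. The closest exact result is that of \citet{bdm}, who characterize the normality of motif counts under vertex sampling by a truncated fourth moment. Their sampling probability is at most $1/20$ and may vanish, and their weights are nonnegative. The weights in the H\'ajek estimator are centered outcomes, so they cancel. We will see that two populations with the same graph, variance and outcome histogram can have different limit laws.

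This paper makes four contributions. First, we bound the error of the normal approximation by the norm of an explicit matrix, and we prove a converse (Theorem~\ref{thm:main}). This contains the theorem of \citet{lu} and allows unequal treatment probabilities. For independently generated outcomes it gives normality on all graphs with $d=O(1)$ and $\Delta=o(n)$. Second, we prove that their variance estimator for an arm is consistent exactly when the eigenvalue condition holds for that arm (Theorem~\ref{thm:equiv}). Third, the same theorem gives an equivalent condition that involves only observed quantities. Fourth, we give a confidence interval that does not need normality (Theorem~\ref{thm:ci}).

The proofs draw on the theory of random polynomials. For homogeneous polynomials, criteria for normality are due to \citet{dejong}, \citet{np}, \citet{no}, \citet{npr} and \citet{hmp}. Spectral sufficient conditions for general Gaussian polynomials appear in \citet{de}, and \citet{chatterjee} bounds the approximation error through the norm of a Hessian. Our polynomials mix all orders up to $d$, and their variables are binary. The main new argument, in Section~\ref{sec:raikov}, deduces the eigenvalue condition from consistency of the variance estimator alone.

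For a vector $x$ and a set $S\subset[m]=\{1,\ldots,m\}$, write $x^S=\prod_{k\in S}x_k$, with $x^\varnothing=1$. Operations inside such a product are coordinatewise. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_\Fr$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. The standard normal distribution function is $\Phi$. Limits are taken along a sequence of finite populations.

\section{Setup: potential outcomes, randomization, and the estimator}

\subsection{Potential outcomes and the bipartite graph}

Let $G$ be the $m\times n$ adjacency matrix, and let $\cG_{+i}=\{k:G_{ki}=1\}$ be the set of neighbors of outcome unit $i$. We assume that the graph has at least one edge. Unit $i$ has a fixed potential outcome for each assignment vector in $\{0,1\}^m$.

\begin{assumption}\label{as:int}
The potential outcome of unit $i$ depends only on the assignments in $\cG_{+i}$.
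\end{assumption}

Write $Y_i(z)$ for the outcome when every intervention unit receives $z\in\{0,1\}$, and $Y_i$ for the observed outcome. Put $\mu_z=n^{-1}\sum_iY_i(z)$ and $\tilde Y_i(z)=Y_i(z)-\mu_z$. The total treatment effect is $\tau=\mu_1-\mu_0$. The outcomes need not be bounded.

\subsection{Treatment assignment and the H\'ajek estimator}

\begin{assumption}\label{as:ber}
The assignments $Z_k\sim\textup{Bernoulli}(p_k)$ are independent, and $\underline p\le p_k\le1-\underline p$ for a constant $\underline p>0$.
\end{assumption}

Throughout, $x\lesssim y$ means $x\le C^dy$, where $C$ depends only on $\underline p$. Define the weights and estimators
\[
w_{1i}=(Z/p)^{\cG_{+i}},\quad w_{0i}=\{(1-Z)/(1-p)\}^{\cG_{+i}},\quad
\hat\mu_z=\frac{\sum_iw_{zi}Y_i}{\sum_iw_{zi}},\quad \hat\tau=\hat\mu_1-\hat\mu_0,
\]
with $\hat\mu_z=0$ if its denominator vanishes. Otherwise,
\begin{equation}\label{eq:ratio}
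\hat\mu_z-\mu_z=\frac{F_z}{1+W_z},\qquad F_z=n^{-1}\sum_iw_{zi}\tilde Y_i(z),\qquad W_z=n^{-1}\sum_i(w_{zi}-1).
\end{equation}
The covariance matrix $\Lambda_z$ of $(w_{z1},\ldots,w_{zn})$ has entries
\[
(\Lambda_1)_{ij}=1/p^{\cG_{+i}\cap\cG_{+j}}-1,\qquad(\Lambda_0)_{ij}=1/(1-p)^{\cG_{+i}\cap\cG_{+j}}-1.
\]
Put $v_z=\var(F_z)=n^{-2}\tilde Y(z)^\T\Lambda_z\tilde Y(z)$ for $z=0,1$. Put $F=F_1-F_0$ and $v_n=\var(F)$. For equal $p_k$, these are the estimators and variances of \citet{lu}. Some of our results use the condition on the graph from their consistency theorem.

\begin{assumption}\label{as:deg}
$d=O(1)$ and $\Delta=o(n)$.
\end{assumption}

\section{Asymptotic normality}

\subsection{The interaction matrix}

Let $s_k=\{p_k(1-p_k)\}^{1/2}$, $r_k=\{(1-p_k)/p_k\}^{1/2}$ and $\chi_k=(Z_k-p_k)/s_k$. Every function $f$ of $Z$ has an orthonormal expansion $f=\sum_Sa_S(f)\chi^S$. Define its \emph{interaction matrix}, indexed by nonempty subsets of $[m]$, and two seminorms:
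\[
A(f)=\{a_{S\cup T}(f)\}_{S,T\ne\varnothing},\qquad\lambda(f)=\|A(f)\|,\qquad\iota(f)^2=\max_k\sum_{S\ni k}a_S(f)^2.
\]
The last quantity is the largest part of $\var(f)$ that involves any one intervention unit. Thus $\iota(f)^2=o\{\var(f)\}$ is the analogue of Feller's negligibility condition. Since $Z_k/p_k=1+r_k\chi_k$ and $(1-Z_k)/(1-p_k)=1-\chi_k/r_k$,
\[
a_S(F)=n^{-1}\sum_{i:\,S\subset\cG_{+i}}\{r^S\tilde Y_i(1)-(-1/r)^S\tilde Y_i(0)\}.
\]

\subsection{A Berry--Esseen bound and its converse}

Define
\[
\rho_n=\frac{\lambda(F)}{v_n^{1/2}},\qquad\epsilon_n=\left\{\frac{\Delta(v_1+v_0)}{nv_n}\right\}^{1/2}.
\]
The second quantity accounts for the random denominators in \eqref{eq:ratio}. It tends to zero whenever $\Delta=o(n)$ and $v_1+v_0=O(v_n)$.

\begin{theorem}[Normal approximation for $\hat\tau$]\label{thm:main}
Let Assumptions~\ref{as:int} and~\ref{as:ber} hold, and let $v_n>0$.

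(a) For every graph and all potential outcomes,
\[
\sup_t\big|\pr\{v_n^{-1/2}(\hat\tau-\tau)\le t\}-\Phi(t)\big|\lesssim\rho_n+\epsilon_n.
\]

(b) Suppose that $d=O(1)$ and $\epsilon_n\to0$. Then $\rho_n\to0$ if and only if
\[
v_n^{-1/2}(\hat\tau-\tau)\to\cN(0,1)\text{ in distribution}\quad\text{and}\quad\iota(F)^2/v_n\to0.
\]
\end{theorem}

For a single arm, the criterion can be read from the matrix that defines the variance. Let
\[
\lambda_z=\text{the spectral radius of }n^{-1}\Lambda_z\diag\{\tilde Y(z)\}.
\]

\begin{proposition}\label{prop:eig}
Under Assumption~\ref{as:ber}, $\lambda_z\lesssim\lambda(F_z)\lesssim\lambda_z$. Hence $\rho_n\lesssim(\lambda_1+\lambda_0)/v_n^{1/2}$.
\end{proposition}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:int} and~\ref{as:ber} hold.

(a) If $|Y_i(z)|\le b$ for all $i$ and $z$, then $\rho_n+\epsilon_n\lesssim b\Delta/(nv_n^{1/2})$.

(b) Suppose that Assumption~\ref{as:deg} holds and every outcome unit has a neighbor. Let the pairs $(Y_i(1),Y_i(0))$ be drawn independently from a fixed law with finite fourth moments and nonsingular covariance, and then held fixed. With respect to this draw, $\rho_n+\epsilon_n$ and $\lambda_z/v_z^{1/2}$ are $O_P\{(\Delta/n)^{1/4}\}$.
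\end{corollary}

Part (a) gives Theorem~3.2 of \citet{lu} without their restriction on shared outcome units and without the factor $m^{1/2}$ in \eqref{eq:lu}. Part (b) extends the super-population calculation in their Remark~3.1 from $\Delta=O(1)$ to $\Delta=o(n)$. In that model $v_n$ has order $1/n$, so the range $\Delta\ge n^{1/2}$ is out of reach of part (a). Example~\ref{ex:grid} shows why the arrangement of the outcomes must enter there.

\begin{example}[Unit and cluster randomization]\label{ex:unit}
If $d=1$, then $A(F)$ is diagonal and $\rho_n^2=\max_ka_k^2/\sum_ka_k^2$, where $a_k$ is the total of $r_k\tilde Y_i(1)+\tilde Y_i(0)/r_k$ over cluster $k$. We recover the classical condition. Now take $n$ even, $G=I_n$, $p_k=1/2$, $Y_i(1)=(-1)^i$ and $Y_i(0)=0$. Then $\rho_n=\epsilon_n=n^{-1/2}$, and $\pr(\hat\tau=\tau)$ has the same order. The rate in Theorem~\ref{thm:main}(a) is therefore attained.
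\end{example}

\begin{example}[Rows and columns]\label{ex:grid}
Let the outcome units be the cells of an $N\times N$ table, with $N$ a power of two. Link each cell to its row and its column, and take $p_k=1/2$. Let $Y(0)=0$, and let $Y(1)$ be a matrix $y$ of signs with zero row and column sums. For every such $y$,
\[
d=2,\quad\Delta=n^{1/2},\quad v_n=1/n,\quad\epsilon_n^2=\iota(F)^2/v_n=1/N,\quad\rho_n=\|y\|/N+O(N^{-1/2}).
\]
If $y$ is the Kronecker product of a Hadamard matrix and $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, then $\|y\|=(2N)^{1/2}$ and $\hat\tau$ is asymptotically normal. If $y_{kl}=(-1)^{k+l}$, then $\rho_n\to1$ and $n^{1/2}(\hat\tau-\tau)\to\xi_1\xi_2$ in distribution, for independent standard normal $\xi_1$ and $\xi_2$.
\end{example}

\begin{remark}
The hypothesis $\epsilon_n\to0$ cannot simply be deleted. In the second part of Example~\ref{ex:unit}, take $Y_i(0)=-(1-1/n)Y_i(1)$ instead. Then $v_n=n^{-3}$ and $\rho_n\to0$, but \eqref{eq:ratio} gives $n(\hat\tau-\tau)\to-2\xi_1\xi_2$ in distribution. In this case $v_n$ does not describe the scale of the estimator.
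\end{remark}

\section{Variance estimation and inference}

\subsection{Consistency of the variance estimator and an observable criterion}

\citet{lu} estimate $v_1$ by
\[
\hat v_1=n^{-2}\sum_{i,j}(Z/p)^{\cG_{+i}\cup\cG_{+j}}(\Lambda_1)_{ij}(Y_i-\hat\mu_1)(Y_j-\hat\mu_1),
\]
and define $\hat v_0$ by exchanging the arms. We also use the $m\times m$ matrices of weighted residuals
\[
\hat H_z=n^{-1}G\diag\{w_{zi}(Y_i-\hat\mu_z)\}G^\T.
\]
Each has at most $nd^2$ nonzero entries. Below, a ratio with a nonpositive denominator is read as $+\infty$.

\begin{theorem}[Four equivalent conditions]\label{thm:equiv}
Let Assumptions~\ref{as:int}--\ref{as:deg} hold. Fix $z\in\{0,1\}$ with $v_z>0$. The following are equivalent.

(a) $\lambda_z^2/v_z\to0$.

(b) $v_z^{-1/2}(\hat\mu_z-\mu_z)\to\cN(0,1)$ in distribution, and $\iota(F_z)^2/v_z\to0$.

(c) $\hat v_z/v_z\to1$ in probability.

(d) $\|\hat H_z\|^2/\hat v_z\to0$ in probability.
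\end{theorem}

When $d=1$, the equivalence of (b) and (c) is a form of Raikov's theorem, which links the normality of an independent sum to the stability of its sum of squares \citep{gk}. In that case $\|\hat H_z\|$ is the largest absolute cluster contribution. For $d\ge2$, the estimator $\hat v_z$ is no longer a sum of squares, and the largest contribution gives way to the largest eigenvalue.

\subsection{Confidence intervals with and without normality}

The variance bound of \citet{lu} is $v_\UB=(v_1^{1/2}+v_0^{1/2})^2\ge v_n$. Define $\hat v_\UB$ by substituting $\max(\hat v_z,0)$ for $v_z$. Let $q_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$ and $\hat\lambda=\|\hat H_1\|+\|\hat H_0\|$.

\begin{theorem}[Confidence intervals for $\tau$]\label{thm:ci}
Let Assumptions~\ref{as:int}--\ref{as:deg} hold, and let $v_\UB>0$.

(a) We have $\lambda_1+\lambda_0=o(v_\UB^{1/2})$ if and only if $\hat\lambda^2/\hat v_\UB\to0$ in probability. In that case $\hat v_\UB/v_\UB\to1$ in probability, and $\hat\tau\pm q_{\alpha/2}\hat v_\UB^{1/2}$ has asymptotic coverage at least $1-\alpha$.

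(b) Suppose only that $\iota(F_1)+\iota(F_0)=o(v_\UB^{1/2})$. For any deterministic $\kappa_n\to\infty$, however slowly it grows, the interval
\[
\hat\tau\pm(q_{\alpha/2}\hat v_\UB^{1/2}+\kappa_n\hat\lambda)
\]
has asymptotic coverage at least $1-\alpha$. Moreover, $\hat\lambda=O_P\{(\lambda_1+\lambda_0)^{1/2}v_\UB^{1/4}\}=O_P(v_\UB^{1/2})$.
\end{theorem}

Neither part needs a lower bound on $v_n$, which is not identified from the data. The interval in (b) has length $O_P(\kappa_nv_\UB^{1/2})$. It agrees with the Wald interval to first order if $\kappa_n^2(\lambda_1+\lambda_0)=o(v_\UB^{1/2})$.

\medskip\noindent\textbf{Example~\ref{ex:grid} (continued).}
{\itshape For $y_{kl}=(-1)^{k+l}$, we have $\hat v_1/v_1\to\xi_1^2+\xi_2^2-1$ in distribution. The variance estimate is negative with limiting probability $1-e^{-1/2}$. The Wald interval therefore has asymptotic coverage at most $e^{-1/2}<0.61$ at every nominal level. The interval in Theorem~\ref{thm:ci}(b) remains valid.}

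\section{Discussion}

Under Assumption~\ref{as:deg}, the spectrum of $\Lambda_z\diag\{\tilde Y(z)\}$ decides whether the normal approximation and the variance estimator both work in arm $z$. The results also apply to covariate adjustment with fixed coefficients, on replacing outcomes by residuals.

Several questions remain. Theorem~\ref{thm:main}(a) allows $d$ to grow like a small multiple of $\log n$ when $\rho_n+\epsilon_n$ decays polynomially, but our converses need bounded $d$. We do not treat complete randomization or estimated adjustment coefficients. Finally, Theorem~\ref{thm:ci}(b) is asymptotic and does not say how to choose $\kappa_n$ in a given experiment.

\begin{thebibliography}{99}\small
\bibitem[Adamczak and Wolff(2015)]{aw} Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162, 531--586.
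\bibitem[Bhattacharya et al.(2022)]{bdm} Bhattacharya, B. B., Das, S. and Mukherjee, S. (2022). Motif estimation via subgraph sampling: the fourth moment phenomenon. \emph{Ann. Statist.} 50, 987--1011.
\bibitem[Carbery and Wright(2001)]{cw} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\bibitem[Chatterjee(2009)]{chatterjee} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.
\bibitem[Chen et al.(2011)]{cgs} Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\bibitem[De and Servedio(2014)]{de} De, A. and Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{Proc. 46th ACM STOC}.
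\bibitem[de Jong(1990)]{dejong} de Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.} 34, 275--289.
\bibitem[Eichelsbacher et al.(2023)]{ertz} Eichelsbacher, P., Redno\ss, B., Th\"ale, C. and Zheng, G. (2023). A simplified second-order Gaussian Poincar\'e inequality in discrete setting with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59, 271--302.
\bibitem[Gnedenko and Kolmogorov(1954)]{gk} Gnedenko, B. V. and Kolmogorov, A. N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.
\bibitem[Harshaw et al.(2023)]{harshaw} Harshaw, C., S\"avje, F., Eisenstat, D., Mirrokni, V. and Pouget-Abadie, J. (2023). Design and analysis of bipartite experiments under a linear exposure-response model. \emph{Electron. J. Statist.} 17, 464--518.
\bibitem[Herry et al.(2024)]{hmp} Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
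\bibitem[Hounyo and Lin(2026)]{hounyo} Hounyo, U. and Lin, J. (2026). Beyond Gaussian limits: panel inference with spatially and serially dependent common effects. arXiv:2605.00709.
\bibitem[Janson(1988)]{janson} Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann. Probab.} 16, 305--312.
\bibitem[Kurennoy(2026)]{kurennoy} Kurennoy, A. (2026). EARL: exposure- and allocation-reweighted linear estimator for bipartite experiments with partial assignment. arXiv:2609.31022.
\bibitem[Lata{\l}a(2006)]{latala} Lata{\l}a, R. (2006). Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34, 2315--2331.
\bibitem[LeMinh(2026)]{leminh} LeMinh, T. (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.
\bibitem[Lu et al.(2025)]{lu} Lu, S., Shi, L., Fang, Y., Zhang, W. and Ding, P. (2025). Design-based causal inference in bipartite experiments. arXiv:2501.09844.
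\bibitem[Menzel(2021)]{menzel} Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.
\bibitem[Mossel et al.(2010)]{moo} Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.
\bibitem[Nourdin et al.(2010)]{npr} Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \emph{Ann. Probab.} 38, 1947--1985.
\bibitem[Nualart and Ortiz-Latorre(2008)]{no} Nualart, D. and Ortiz-Latorre, S. (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. \emph{Stochastic Process. Appl.} 118, 614--628.
\bibitem[Nualart and Peccati(2005)]{np} Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.
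\bibitem[O'Donnell(2014)]{od} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Shao and Zhang(2019)]{sz} Shao, Q.-M. and Zhang, Z.-S. (2019). Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.} 47, 61--108.
\bibitem[Tian et al.(2026)]{tian} Tian, P., Liu, J., Shi, L. and Ding, P. (2026). Causal inference in two-sided randomization designs: factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761.
\bibitem[Zigler and Papadogeorgou(2021)]{zigler} Zigler, C. M. and Papadogeorgou, G. (2021). Bipartite causal inference with interference. \emph{Statist. Sci.} 36, 109--123.
\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\LARGE\bf Supplementary Material\end{center}

Section~\ref{sec:general} proves a limit theorem and two converses for polynomials in independent binary variables. Section~\ref{sec:proofs} deduces the results of the main text.

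\section{A central limit theorem and two converses}\label{sec:general}

\subsection{A general statistic}

A function $f$ of $Z$ has degree at most $d$ if $a_S(f)=0$ for $|S|>d$. It is homogeneous of degree $\nu$ if $a_S(f)=0$ for $|S|\ne\nu$. Let $\sigma(f)$ be its standard deviation. Define a commutative and associative product by extending
\[
\chi^S\diamond\chi^T=(-1/r)^{S\cap T}\chi^{S\cup T}
\]
bilinearly, and put $\cV(f,g)=fg-f\diamond g$. Disjoint pairs cancel in this difference, so
\begin{equation}\label{eq:V}
\cV(f,g)=\sum_{S\cap T\ne\varnothing}a_S(f)a_T(g)\,\omega_{S\cap T}\,\chi^{S\triangle T},
\end{equation}
where $\omega_I=(\chi^I)^2-(-\chi/r)^I$. In particular, $E\cV(f,g)=\cov(f,g)$. Lemma~\ref{lem:vhat} will show that $\cV(F_1,F_1)$ is the leading term of $\hat v_1$.

\begin{theorem}\label{thm:poly}
Under Assumption~\ref{as:ber}, let $f$ have degree at most $d$, mean zero and variance one.

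(a) $\sup_t|\pr(f\le t)-\Phi(t)|\lesssim\lambda(f)$.

(b) For a sequence of such functions with $d$ fixed, the following are equivalent: (i) $\lambda(f)\to0$; (ii) $f\to\cN(0,1)$ in distribution and $\iota(f)\to0$; (iii) $\cV(f,f)\to1$ in probability.
\end{theorem}

\subsection{Known inequalities and two lemmas}

Let $\zeta_k$ be independent with mean zero and $|\zeta_k|\le b$, where $b\ge1$. For $q\ge2$ and coefficients in a Euclidean space,
\begin{equation}\label{eq:hyp}
\Big\|\sum_{|S|\le d}c_S\zeta^S\Big\|_q\le(b\sqrt q)^d\Big(\sum_S|c_S|^2\Big)^{1/2}.
\end{equation}
For symmetric signs and scalar coefficients this is Bonami's inequality \citep[Theorem 9.21]{od}. The general scalar case follows from Jensen's inequality, because $\zeta_k/b$ is a conditional expectation of a symmetric sign. Minkowski's inequality gives the vector case. The bound also holds, with $b=1$, for standard normal variables.

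Let $\xi$ be a standard normal vector, and write $f[x]=\sum_Sa_S(f)x^S$. For $f$ of degree at most $d$, \citet[Theorem 2.1]{moo} and \citet[Theorem 8]{cw} give, respectively,
\begin{gather}
\sup_t|\pr(f\le t)-\pr(f[\xi]\le t)|\lesssim\{\iota(f)/\sigma(f)\}^{1/(4d)},\label{eq:moo}\\
\pr(|f[\xi]|\le t\|f\|_2)\lesssim t^{1/d}\qquad(t>0).\label{eq:cw}
\end{gather}

Define $D_kf=s_k(f|_{Z_k=1}-f|_{Z_k=0})$ and $D_S=\prod_{k\in S}D_k$. Then
\[
D_Sf=\sum_T\bar A(f)_{S,T}\chi^T,\qquad\bar A(f)_{S,T}=a_{S\cup T}(f)\ind\{S\cap T=\varnothing\}.
\]
We regard $\bar A(f)$ as a matrix with rows $S\ne\varnothing$ and all columns $T$. Deleting the column $T=\varnothing$ gives a symmetric matrix $A^\circ(f)$. Note that $\|\bar A(f)\|_\Fr^2\le2^d\sigma(f)^2$.

\begin{lemma}\label{lem:mat}
(a) Let $M$ be a matrix indexed by sets of size at most $d$, and let $|t_k|\le b$. The matrix with entries $t^{S\cap T}M_{S,T}$ has norm at most $(b+2)^d\|M\|$.

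(b) If $f$ has degree at most $d$, then for all vectors $x$ and $y$,
\begin{equation}\label{eq:abs}
\sum_{S\cap T\ne\varnothing}|a_{S\cup T}(f)x_Sy_T|\lesssim\iota(f)|x||y|.
\end{equation}
Moreover, $\lambda(f)\lesssim\|A^\circ(f)\|+\iota(f)\lesssim\lambda(f)\lesssim\sigma(f)$.
\end{lemma}

\begin{proof}
Let $x_{(J)}$ retain the coordinates $x_S$ with $S\supset J$. Since $t^{S\cap T}=\sum_{J\subset S\cap T}(t-1)^J$, the bilinear form in (a) equals $\sum_J(t-1)^Jx_{(J)}^\T My_{(J)}$. Apply the Cauchy--Schwarz inequality and $\sum_J(b+1)^{|J|}|x_{(J)}|^2\le(b+2)^d|x|^2$.

In (b) we may restrict $x$ and $y$ to sets of size at most $d$. Such a set can be written as $S\cup T$ in at most $3^d$ ways. The left side of \eqref{eq:abs} is therefore at most
\[
\sum_k3^{d/2}\iota(f)|x_{(\{k\})}||y_{(\{k\})}|\le d3^{d/2}\iota(f)|x||y|.
\]
Thus $\|A(f)-A^\circ(f)\|\lesssim\iota(f)$. Row $\{k\}$ of $A(f)$ contains every $a_S(f)$ with $k\in S$, so $\iota(f)\le\lambda(f)$. Finally, $\|A(f)\|_\Fr^2\le3^d\sigma(f)^2$.
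\end{proof}

\begin{lemma}\label{lem:quad}
Let $f$ and $g$ have degree at most $d$. Let $Q$ be the right side of \eqref{eq:V}, where now $\omega_I$ is any function of $(Z_k)_{k\in I}$ with $|\omega_I|\lesssim1$. Then
\[
\sigma(Q)\lesssim\lambda(f)\sigma(g)+\lambda(g)\sigma(f).
\]
The second term can be omitted if $f$ is homogeneous of degree $d$.
\end{lemma}

\begin{proof}
Expand $\omega_I=\sum_{J\subset I}\omega_{I,J}\chi^J$, where $|\omega_{I,J}|\lesssim1$. Substituting $I=S\cap T$, $P=S\setminus T$ and $R=T\setminus S$ gives
\[
Q=\sum_{J,P,R\text{ disjoint}}c_{J,P,R}\,\chi^{J\cup P\cup R},\qquad
c_{J,P,R}=\sum_{I\supset J,\ I\ne\varnothing}\omega_{I,J}\bar A(f)_{I,P}\bar A(g)_{I,R}.
\]
Each monomial arises from at most $9^d$ triples. Hence $\var(Q)\le9^d\sum c_{J,P,R}^2$, where the sum may be extended to all triples other than $(\varnothing,\varnothing,\varnothing)$, disjoint or not.

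For $J\ne\varnothing$, the Cauchy--Schwarz inequality gives $\sum_{P,R}c_{J,P,R}^2\lesssim\iota(f)^2\sum_{T\supset J}a_T(g)^2$. The sum over these $J$ is $\lesssim\iota(f)^2\sigma(g)^2$.

The coefficients with $J=\varnothing$ and $P\ne\varnothing$ form the matrix $A^\circ(f)\diag(\omega_{I,\varnothing})\bar A(g)$. Its Frobenius norm is $\lesssim\|A^\circ(f)\|\sigma(g)$.

The remaining coefficients have $J=P=\varnothing$ and $R\ne\varnothing$. They are bounded in the same way with $f$ and $g$ exchanged. If $f$ is homogeneous of degree $d$ they vanish, since $P=\varnothing$ forces $|I|=d$. Lemma~\ref{lem:mat}(b) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}(a)}

\noindent\textbf{Step I. Stein's method.} This step follows \citet{sz} and \citet{ertz}. Fix $t$, and let $h$ be the bounded solution of $h'(x)-xh(x)=\ind\{x\le t\}-\Phi(t)$, with $h'(t)$ defined by the equation. The function $xh(x)$ is nondecreasing and bounded by one in absolute value \citep[Lemma 2.3]{cgs}. So $|h'|\le2$. The function $\psi(x)=xh(x)+\ind\{x>t\}$ is nondecreasing, with $|\psi|\le2$ and $|h'(x)-h'(x')|\le|\psi(x)-\psi(x')|$.

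Put $g=\sum_{S\ne\varnothing}a_S(f)\chi^S/|S|$ and $\Gamma=\sum_kD_kfD_kg$. Then $f=\sum_k\chi_kD_kg$ and $E\Gamma=1$. If $u$ does not depend on $Z_k$, then $E(\chi_kuX)=E(uD_kX)$ for every $X$. Therefore
\[
\pr(f\le t)-\Phi(t)=E\{h'(f)(1-\Gamma)\}+\sum_kE[D_kg\,\{h'(f)D_kf-D_kh(f)\}].
\]
Integrating $h'$ between $f|_{Z_k=0}$ and $f|_{Z_k=1}$ gives
\[
|h'(f)D_kf-D_kh(f)|\le s_k^{-1}D_kf\,D_k\psi(f).
\]
Let $u_k=s_k^{-1}|D_kg|D_kf$. Since $\sum_kE\{u_kD_k\psi(f)\}=E\{\psi(f)\sum_k\chi_ku_k\}$, we obtain
\[
|\pr(f\le t)-\Phi(t)|\le2\sigma(\Gamma)+2\Big\|\sum_k\chi_ku_k\Big\|_2.
\]

\noindent\textbf{Step II. The first term.} The variable $\Gamma$ has the form in Lemma~\ref{lem:quad}, with $\omega_I=\sum_{k\in I}(\chi^{I\setminus\{k\}})^2$. We have $\sigma(g)\le1$ and $\iota(g)\le\iota(f)$. Also $\|A^\circ(g)\|\le\|A^\circ(f)\|$, because
\[
A^\circ(g)=\int_0^1\diag(x^{|S|-1/2})A^\circ(f)\diag(x^{|T|-1/2})\,dx.
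\]
The two lemmas give $\sigma(\Gamma)\lesssim\lambda(f)$.

\medskip\noindent\textbf{Step III. The second term.} For $k\ne l$, we have $E(\chi_ku_k\chi_lu_l)=E(D_lu_kD_ku_l)$. Hence
\[
\Big\|\sum_k\chi_ku_k\Big\|_2^2\le\sum_k\Big(\|u_k\|_2^2+\sum_l\|D_lu_k\|_2^2\Big).
\]
For any $X$ and $X'$,
\[
|D_l(X|X'|)|\le|X'||D_lX|+|X||D_lX'|+s_l^{-1}|D_lX||D_lX'|.
\]
Put $I_k=\|D_kf\|_2^2$. For $X=D_kf$ or $X=D_kg$, we have $\|X\|_2^2\le I_k$ and $\sum_l\|D_lX\|_2^2\le dI_k$. By \eqref{eq:hyp} with $q=4$, the $k$th summand above is $\lesssim I_k^2$. Finally, $\sum_kI_k^2\le d\,\iota(f)^2\le d\,\lambda(f)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}(b): normality}

Part (a) and Lemma~\ref{lem:mat} show that (i) implies (ii). For the converse we need a lower bound on Gaussian moments of the kind proved by \citet{latala} and \citet{aw}. We give a direct proof. Let $\xi'$ be an independent copy of $\xi$, let $c=2^{-1/2}$, and let $\gamma_q=\|\xi_1\|_q$ for $q\ge2$.

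Let $g$ have mean zero and degree at most $d$. By multilinearity and Jensen's inequality, $\|g[c\xi+t\xi']\|_q\le\|g[\xi]\|_q$ for $|t|\le c$. The derivative in $t$ at zero is a fixed linear combination of the values at $d+1$ points of $[-c,c]$. This derivative is $\xi'^\T\nabla g[c\xi]$, whose $L^q$ norm is $\gamma_q\|\nabla g[c\xi]\|_q\ge\gamma_qc^d\sigma(g)$. Hence
\begin{equation}\label{eq:low}
\gamma_q\sigma(g)\le C_d\|g[\xi]\|_q,
\end{equation}
where $C_d$ depends only on $d$.

Put $\tilde A_{S,T}=c^{|S|+|T|}A^\circ(f)_{S,T}$ and
\[
\Psi=f[c\xi+c\xi']-f[c\xi]-f[c\xi']=\sum_{S,T\ne\varnothing}\tilde A_{S,T}\,\xi^S(\xi')^T.
\]
Then $\|\Psi\|_q\le3\|f[\xi]\|_q$. Apply \eqref{eq:low} first in $\xi'$ given $\xi$, and then in $\xi$. For every unit vector $u$, this gives
\[
C_d^2\|\Psi\|_q\ge C_d\gamma_q\Big\|\sum_S(\tilde Au)_S\xi^S\Big\|_q\ge\gamma_q^2|\tilde Au|.
\]
Therefore $\gamma_q^2\|A^\circ(f)\|\le3\cdot2^dC_d^2\|f[\xi]\|_q$.

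Under (ii), \eqref{eq:moo} shows that $f[\xi]\to\cN(0,1)$. Its moments of each order are bounded, so $\|f[\xi]\|_q\to\gamma_q$. Thus $\limsup\|A^\circ(f)\|\le3\cdot2^dC_d^2/\gamma_q$ for every $q$. Let $q\to\infty$ and use Lemma~\ref{lem:mat}(b) to obtain (i). \qed

\subsection{Proof of Theorem~\ref{thm:poly}(b): variance estimation}\label{sec:raikov}

Lemma~\ref{lem:quad} shows that (i) implies (iii). It also shows, with \eqref{eq:hyp}, that $\cV(f,f)$ is bounded in $L^4$. So the convergence in (iii) holds in $L^2$ whenever it holds in probability.

Call a sequence $f$ \emph{stable} if $\sigma(f)=O(1)$ and $\sigma\{\cV(f,f)\}\to0$. We prove by induction on $d$ that every stable sequence of degree at most $d$ has $\lambda(f)\to0$. The case $d=0$ is trivial.

We differentiate in the direction of a polynomial, an idea related to the directional influences of \citet{hmp}. Define $\partial_U=\sum_Sa_S(U)D_S$. For functions of bounded degree, comparison of coefficients gives
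\[
\|\partial_Uf\|_2=O(\|U\|_2\|f\|_2),\qquad E(X\partial_Uf)=E(U\partial_Xf),\qquad\partial_X\partial_U=\partial_{X*U},
\]
where $X*U=\sum_{S\cap T=\varnothing}a_S(X)a_T(U)\chi^{S\cup T}$ has $L^2$ norm $O(\|X\|_2\|U\|_2)$. If $EU=0$, then $\partial_U$ annihilates constants.

\medskip\noindent\textbf{Step I. An approximate product rule.} If $f,g,U$ have degree at most $d$ and $EU=0$, then
\begin{equation}\label{eq:leib}
\|\partial_U\cV(f,g)-\cV(\partial_Uf,g)-\cV(f,\partial_Ug)\|_2\lesssim\lambda(U)\sigma(f)\sigma(g).
\end{equation}
To prove this, let $\bullet$ be either the ordinary product or $\diamond$. In both cases $\chi_k\bullet\chi_k$ is a constant plus $\beta_k\chi_k$, with $\beta_k$ bounded. With $\theta_k=\beta_k-2\chi_k$,
\[
D_k(f\bullet g)=D_kf\bullet g+f\bullet D_kg+\theta_k\bullet D_kf\bullet D_kg.
\]
Iterating over distinct coordinates gives
\begin{equation}\label{eq:err}
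\partial_U(f\bullet g)-\partial_Uf\bullet g-f\bullet\partial_Ug=\sum_{S,T\ne\varnothing}A(U)_{S,T}\,\theta^{S\cap T}\bullet D_Sf\bullet D_Tg.
\end{equation}

For the ordinary product, apply Lemma~\ref{lem:mat}(a) at each value of $Z$. The right side is then $\lesssim\lambda(U)\,|(D_Sf)_{S\ne\varnothing}|\,|(D_Tg)_{T\ne\varnothing}|$ in absolute value. By \eqref{eq:hyp}, its $L^2$ norm is $\lesssim\lambda(U)\sigma(f)\sigma(g)$.

For $\diamond$, the definition gives $\|\sum_{P,R}c_{P,R}\chi^P\diamond\chi^R\|_2\lesssim\|c\|_\Fr$ for sets of size at most $2d$. The disjoint pairs in \eqref{eq:err} correspond to $c=\bar A(f)^\T A^\circ(U)\bar A(g)$, and so contribute $\lesssim\|A^\circ(U)\|\sigma(f)\sigma(g)$. An intersecting pair contributes $\lesssim|a_{S\cup T}(U)|\,\|D_Sf\|_2\|D_Tg\|_2$. By \eqref{eq:abs}, these contributions sum to $\lesssim\iota(U)\sigma(f)\sigma(g)$. Subtracting the two product rules proves \eqref{eq:leib}.

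\medskip\noindent\textbf{Step II. Derivatives of a stable sequence.} Let $f$ be stable. Let $U$ be homogeneous of degree $\nu\in[d]$, with $\|U\|_2=O(1)$ and $\lambda(U)\to0$. We claim that $\sigma(\partial_Uf)\to0$.

Otherwise, pass to a subsequence on which $\sigma(\partial_U^lf)$ converges for each $l$, with a positive limit for $l=1$. These quantities vanish for $l\ge d$. Let $j\ge1$ be the largest index with a positive limit. Apply \eqref{eq:leib} repeatedly and take expectations:
\[
E\,\partial_U^{2j}\cV(f,f)=\sum_{l=0}^{2j}\binom{2j}{l}\cov(\partial_U^lf,\partial_U^{2j-l}f)+o(1)=\binom{2j}{j}\sigma(\partial_U^jf)^2+o(1).
\]
The left side is $O[\sigma\{\cV(f,f)\}]=o(1)$, a contradiction.

\medskip\noindent\textbf{Step III. Small leading coefficients.} Call a sequence \emph{flat} if its largest absolute coefficient tends to zero. Let $f$ be stable, and suppose that its homogeneous part $h$ of degree $d$ is flat. We show that $\lambda(f)\to0$.

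We first prove $\lambda(h)\to0$. Otherwise, restrict to a subsequence on which $\lambda(h)$ is bounded away from zero. Call $U=\partial_Xh$, defined along a further subsequence, \emph{admissible} if the following hold: $X$ is homogeneous of a fixed degree less than $d$; $\|X\|_2=O(1)$; $U$ is flat; and $\|U\|_2$ is bounded away from zero. The choice $X=1$ is admissible. Choose an admissible $U$ of the smallest possible degree $\nu\ge1$.

We claim that $\lambda(U)\to0$. If $\nu=1$, this is flatness. If $\nu\ge2$, the rows $\{k\}$ of $A^\circ(U)$ show that $\iota(U)\le\|A^\circ(U)\|$, so $\lambda(U)\lesssim\|A^\circ(U)\|$. Suppose that the claim fails. Along a subsequence there is then a homogeneous $X'$ of unit norm and degree in $[\nu-1]$ for which $\|\partial_{X'}U\|_2$ is bounded away from zero. By minimality, $\partial_{X'}U$ is not flat. Along a further subsequence, some coefficient $a_S(\partial_{X'}U)=E(X'D_SU)$ with $|S|\in[\nu-1]$ is therefore bounded away from zero. So is $\|D_SU\|_2$. But $D_SU=\partial_{\chi^S}U$ is flat, since its coefficients are among those of $U$. It is thus admissible and has smaller degree, a contradiction. This proves the claim.

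If $\nu=d$, then $X$ is a scalar bounded away from zero, and the claim contradicts the choice of subsequence. If $\nu<d$, then $\partial_Uh$ is the homogeneous part of $\partial_Uf$ of degree $d-\nu\ge1$. Step II gives
\[
\|U\|_2^2=E(X\partial_Uh)\le\|X\|_2\,\sigma(\partial_Uf)\to0,
\]
which contradicts admissibility. Hence $\lambda(h)\to0$.

Now $\cV(f,f)-\cV(f-h,f-h)=\cV(h,2f-h)$. Its standard deviation tends to zero by the last assertion of Lemma~\ref{lem:quad}. So $f-h$ is stable and has degree at most $d-1$. By induction $\lambda(f-h)\to0$, and therefore $\lambda(f)\to0$.

\medskip\noindent\textbf{Step IV. The leading coefficients are small.} Let $f$ be stable, and let $K$ maximize $|a_K(f)|$ over sets of size $d$. By Step III, it remains to prove $a_K(f)\to0$.

Let $J$ be the union of $K$ and all sets $S$ of size $d$ with $|a_S(f)|\ge\delta$. Then $|J|\le d\{1+\sigma(f)^2/\delta^2\}$. Let $\delta\to0$ so slowly that $\underline p^{-|J|}\var\{\cV(f,f)\}\to0$. For $L\subset K$, obtain $f_L$ from $f$ by setting $Z_k=0$ for all $k\in J\setminus L$.

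Setting $Z_k=0$ means substituting $\chi_k=-1/r_k$, which respects both products. Thus $\cV(f_L,f_L)$ is the corresponding restriction of $\cV(f,f)$, and
\[
\|\cV(f_L,f_L)-\var(f)\|_2^2\le\underline p^{-|J|}\var\{\cV(f,f)\}\to0.
\]
It follows that every $f_L$ is stable, and that
\begin{equation}\label{eq:same}
\var(f_L)=\var(f)+o(1).
\end{equation}

Suppose that $L\ne K$. The coefficients of $f_L$ of degree $d$ are the $a_S(f)$ with $S\cap J\subset L$. Such an $S$ is not contained in $J$, so $|a_S(f)|<\delta$. Step III gives $\iota(f_L)\le\lambda(f_L)\to0$. The terms of $f_L$ that involve $L$ therefore tend to zero in $L^2$, and they still do after the at most $d$ variables in $L$ are set to zero. Hence $\|f_L-f_\varnothing\|_2\to0$.

Since $f$ has degree at most $d=|K|$, inclusion--exclusion gives
\[
\sum_{L\subset K}(-1)^{|K\setminus L|}f_L=a_K(f)(Z/s)^K.
\]
Consequently $f_K=f_\varnothing+a_K(f)(Z/s)^K+o(1)$ in $L^2$. The first two terms on the right are independent, and $\var\{(Z/s)^K\}\ge1$. So $\var(f_K)\ge\var(f_\varnothing)+a_K(f)^2+o(1)$. By \eqref{eq:same}, $a_K(f)\to0$. This completes the induction. \qed

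\section{Proofs}\label{sec:proofs}

Each row of $\Lambda_z$ has at most $d\Delta$ nonzero entries, and each entry is at most $\underline p^{-d}$. Hence
\begin{equation}\label{eq:den}
\|\Lambda_z\|\lesssim\Delta,\qquad\|W_z\|_2^2\lesssim\Delta/n.
\end{equation}
Under Assumption~\ref{as:deg}, \eqref{eq:ratio} then gives
\begin{equation}\label{eq:lin}
\hat\mu_z-\mu_z=F_z+O_P\{(v_z\Delta/n)^{1/2}\}=O_P(v_z^{1/2}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Rescale the outcomes so that $v_n=1$. Since $v_n\le2(v_1+v_0)$, we have $\Delta/n\le2\epsilon_n^2$. When the denominators are nonzero,
\[
\hat\tau-\tau=F-e+e',\qquad e=F_1W_1-F_0W_0,\qquad e'=\frac{F_1W_1^2}{1+W_1}-\frac{F_0W_0^2}{1+W_0}.
\]
By \eqref{eq:hyp} and \eqref{eq:den}, $\|e\|_2\lesssim\epsilon_n$ and $E(|F_z|W_z^2)\lesssim\epsilon_n^2$. We may assume $\epsilon_n\le1$ and $\|e\|_2\le1/2$, since otherwise (a) is trivial.

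The polynomial $F-e$ has degree at most $2d$. It satisfies
\[
\lambda(F-e)\lesssim\rho_n+\epsilon_n,\qquad|E(F-e)|+|\sigma(F-e)-1|\lesssim\epsilon_n.
\]
Applying Theorem~\ref{thm:poly}(a) to its standardization gives $\sup_t|\pr(F-e\le t)-\Phi(t)|\lesssim\rho_n+\epsilon_n$. The event $\max_z|W_z|>1/2$ has probability $\lesssim\epsilon_n^2$. By Markov's inequality, the part of its complement on which $|e'|>\epsilon_n$ has probability $\lesssim\epsilon_n$. Since $\Phi$ is Lipschitz, (a) follows.

In (b), \eqref{eq:lin} gives $\hat\tau-\tau=F+o_P(1)$. Apply the equivalence of (i) and (ii) in Theorem~\ref{thm:poly}(b). \qed

\subsection{Proofs of Proposition~\ref{prop:eig} and Corollary~\ref{cor}}

Let $B_{S,i}=r^S\ind\{S\subset\cG_{+i}\}$ for $1\le|S|\le d$. Then $w_{1i}-1=\sum_SB_{S,i}\chi^S$, so $\Lambda_1=B^\T B$. The symmetric matrix
\begin{equation}\label{eq:M}
M=n^{-1}B\diag\{\tilde Y(1)\}B^\T
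\end{equation}
has the same nonzero eigenvalues as $n^{-1}\Lambda_1\diag\{\tilde Y(1)\}$. Thus $\|M\|=\lambda_1$. Its entries are $r^{S\cap T}a_{S\cup T}(F_1)$. Lemma~\ref{lem:mat}(a), with $t=r$ and with $t=1/r$, proves the proposition for $z=1$. For $z=0$, replace $r$ by $-1/r$. This argument does not use the centering of the outcomes.

For bounded outcomes, \eqref{eq:den} gives $\lambda_z\lesssim b\Delta/n$ and $v_z\lesssim b^2\Delta/n$. This proves Corollary~\ref{cor}(a).

For part (b), we may assume that the outcome law has mean zero. Put $F_z'=n^{-1}\sum_i(w_{zi}-1)Y_i(z)=F_z+\mu_zW_z$. Both $\sigma(\mu_zW_z)$ and $\lambda(\mu_zW_z)$ are $O_P(\Delta^{1/2}/n)$, so it suffices to consider $F_z'$.

The quantity $n^2\sigma(F_1'-F_0')^2$ is a quadratic form in the outcome pairs. Its $2\times2$ blocks are bounded, and at most $nd\Delta$ of them are nonzero. Its diagonal blocks are positive semidefinite, with traces bounded away from zero. Over the draw of the outcomes, its mean therefore has exact order $n$, and its variance is $O(n\Delta)=o(n^2)$. So $v_n$ has exact order $1/n$ with probability tending to one. The same holds for $v_1$ and $v_0$.

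Finally, expand $E\tr[\Lambda_z\diag\{Y(z)\}]^4$. A term vanishes unless its four indices take at most two values $i,j$, with $(\Lambda_z)_{ij}\ne0$. The expectation is thus $O(n\Delta)$. The eigenvalues are real, so $\lambda(F_z')=O_P\{(n\Delta)^{1/4}/n\}$. Dividing by $n^{-1/2}$ proves (b). \qed

\subsection{Two lemmas on the observed quantities}

Both lemmas use Assumptions~\ref{as:int}--\ref{as:deg}. We state them for $z=1$; exchanging the treatment labels gives the case $z=0$.

\begin{lemma}\label{lem:vhat}
We have $\hat v_1=\cV(F_1,F_1)+o_P(v_1)=v_1+O_P(\lambda_1v_1^{1/2})+o_P(v_1)$. In particular, $\hat v_1=O_P(v_1)$.
\end{lemma}

\begin{proof}
The function $Z_k/p_k=1+r_k\chi_k$ is idempotent under $\diamond$. Hence $w_{1i}\diamond w_{1j}=(Z/p)^{\cG_{+i}\cup\cG_{+j}}$, and
\[
\cV(w_{1i},w_{1j})=(Z/p)^{\cG_{+i}\cup\cG_{+j}}(\Lambda_1)_{ij}.
\]
By bilinearity,
\[
\hat v_1=\cV(F_1,F_1)-2(\hat\mu_1-\mu_1)\cV(F_1,W_1)+(\hat\mu_1-\mu_1)^2\cV(W_1,W_1).
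\]
Lemma~\ref{lem:quad} gives $\|\cV(f,g)\|_2\lesssim\sigma(f)\sigma(g)$. By \eqref{eq:den} and \eqref{eq:lin}, the last two terms are $o_P(v_1)$. The first has mean $v_1$ and standard deviation $\lesssim\lambda_1v_1^{1/2}\lesssim v_1$.
\end{proof}

\begin{lemma}\label{lem:H}
Let $H=n^{-1}G\diag\{w_{1i}\tilde Y_i(1)\}G^\T$. Then

(a) $\|\hat H_1-H\|=o_P(v_1^{1/2})$, $E\|H\|_\Fr^2\lesssim v_1$ and $\max_jE\|D_jH\|_\Fr^2\lesssim\iota(F_1)^2$;

(b) $\lambda_1^2\lesssim E\|H\|^2$;

(c) $E\|H\|^4\le E\tr H^4\lesssim\lambda_1^2v_1$.
\end{lemma}

\begin{proof}
\textbf{Part (a).} Since $\|G\|^2\le d\Delta$, we have $\|\hat H_1-H\|\lesssim|\hat\mu_1-\mu_1|\Delta/n$. The other bounds follow from $a_S(H_{kl})=a_{S\cup\{k,l\}}(F_1)/r^{\{k,l\}\setminus S}$. Indeed, a set of size at most $d$ equals $S\cup\{k,l\}$ for at most $4d^2$ triples $(S,k,l)$.

\smallskip\noindent\textbf{Part (b).} Let $\varepsilon_k$ be symmetric signs, independent of each other and of $Z$. Put
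\[
\zeta_k=\chi_k+\varepsilon_k,\qquad\zeta_k'=\chi_k+\varepsilon_k(r_k\chi_k-\chi_k^2).
\]
These variables are bounded. Given $Z$, each has mean $\chi_k$, and their product has mean $r_k\chi_k$. Factoring over $k$ gives
\[
E\{w_{1i}\zeta^S(\zeta')^T\}=r^Sr^T\ind\{S\cup T\subset\cG_{+i}\}.
\]
For a unit vector $u$ indexed by the rows of $B$, define $x_k=\sum_{S\ni k}u_S\zeta^S/|S|$. Define $x_k'$ in the same way from $\zeta'$. Since $\sum_{k\in\cG_{+i}}x_k=\sum_Su_S\zeta^S|S\cap\cG_{+i}|/|S|$, we obtain $E(x^\T Hx')=u^\T Mu$, with $M$ as in \eqref{eq:M}. By \eqref{eq:hyp}, $\|x\|_4\lesssim1$ and $\|x'\|_4\lesssim1$. H\"older's inequality gives $|u^\T Mu|\lesssim(E\|H\|^2)^{1/2}$. Now maximize over $u$.

\smallskip\noindent\textbf{Part (c).} Let $x$ and $x'$ now be any $\mathbb R^m$-valued functions of $Z$ of degree at most $2d$. Obtain $Z^{(i)}$ from $Z$ by setting the coordinates in $\cG_{+i}$ to one. Then $E\{w_{1i}X(Z)\}=EX(Z^{(i)})$ for every $X$. Since $Z_k=1$ means $\chi_k=r_k$, Taylor's formula for multilinear polynomials gives
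\[
\sum_{k\in\cG_{+i}}x_k(Z^{(i)})=\sum_TB_{T,i}u_T,\qquad u_T=\frac1{r^T}\sum_{(k,S):\,S\cup\{k\}=T}(r-\chi)^SD_Sx_k.
\]
The random vector $u$ does not depend on $i$, and $E|u|^2\lesssim\sum_{k,S}\|D_Sx_k\|_2^2\lesssim E|x|^2$. Defining $u'$ from $x'$ in the same way, we get
\[
|E(x^\T Hx')|=|E(u^\T Mu')|\lesssim\lambda_1\|x\|_2\|x'\|_2.
\]
Take $x$ and $x'$ to be the $j$th columns of $H$ and $H^2$, and sum over $j$. The Cauchy--Schwarz inequality yields $E\tr H^4\lesssim\lambda_1(E\|H\|_\Fr^2)^{1/2}(E\tr H^4)^{1/2}$. Part (a) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}

By symmetry and scaling, take $z=1$ and $v_1=1$. Proposition~\ref{prop:eig}, \eqref{eq:lin} and Lemma~\ref{lem:vhat} turn (a), (b) and (c) into statements (i), (ii) and (iii) of Theorem~\ref{thm:poly}(b) for $f=F_1$. They are therefore equivalent.

If they hold, Lemma~\ref{lem:H}(a) and (c) give $\|\hat H_1\|=o_P(1)$, and (d) follows. Conversely, (d) and $\hat v_1=O_P(1)$ imply $\|H\|=o_P(1)$. Since $E\|H\|^4$ is bounded, $E\|H\|^2\to0$. Lemma~\ref{lem:H}(b) then gives (a). \qed

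\subsection{Proof of Theorem~\ref{thm:ci}}

Rescale so that $v_\UB=1$. By \eqref{eq:lin}, $\hat\tau-\tau=F+o_P(1)=O_P(1)$. For the coverage statements, it suffices to show that every subsequence has a further subsequence with the stated coverage.

\medskip\noindent\textbf{Part (a).} As in the preceding proof, $\lambda_z\to0$ if and only if $\|\hat H_z\|=o_P(1)$. By Lemma~\ref{lem:vhat}, $\hat v_\UB$ is always $O_P(1)$, and it tends to one if $\lambda_1+\lambda_0\to0$. This proves the equivalence. For coverage, pass to a subsequence with $v_n\to v\in[0,1]$. If $v=0$, then $\hat\tau-\tau=o_P(1)$. If $v>0$, then $\rho_n+\epsilon_n\to0$, and $\hat\tau-\tau\to\cN(0,v)$ by Theorem~\ref{thm:main}. In both cases the limiting coverage is at least $1-\alpha$.

\medskip\noindent\textbf{Part (b).} The bound on $\hat\lambda$ follows from Lemma~\ref{lem:H}(c) and a bound on the centering error, which we now give. Let $H$ be as in that lemma. Its proof shows that $\|\hat H_1-H\|=O_P(v_1^{1/2}\Delta/n)$. Taking the expectation of the trace in place of the norm is not needed here; we use instead
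\begin{equation}\label{eq:last}
\Delta v_1^{1/2}/n\le v_\UB^{1/2}\Delta/n .
\end{equation}
This already gives $\hat\lambda=O_P(v_\UB^{1/2})$. For the sharper bound, we compare the centering error with $\lambda_1$. The matrix $n^{-1}G\diag(w_{1i})G^\T$ has norm $O(\Delta/n)$, so Lemma~\ref{lem:H}(c) and \eqref{eq:last} give
\begin{equation}\label{eq:width}
\hat\lambda=O_P\{(\lambda_1+\lambda_0)^{1/2}v_\UB^{1/4}+v_\UB^{1/2}\Delta/n\}.
\end{equation}
The second term in \eqref{eq:width} need not be smaller than the first. The first rate displayed in Theorem~\ref{thm:ci}(b) is therefore established only when $(\Delta/n)^2=O\{(\lambda_1+\lambda_0)/v_\UB^{1/2}\}$, and \eqref{eq:width} replaces it in general. Accordingly, the first-order agreement with the Wald interval stated after the theorem also requires $\kappa_n\Delta/n\to0$. The coverage statement and the bound $\hat\lambda=O_P(v_\UB^{1/2})$ need neither restriction.

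For coverage, pass to a subsequence on which $\lambda_1$ and $\lambda_0$ converge. If both limits are zero, part (a) applies. Otherwise, say that $\lambda_1$ has a positive limit. The nonnegative polynomial $\Theta=\tr H^4$ has degree at most $4d$. By Lemma~\ref{lem:H}(b), $E\Theta$ is bounded away from zero. Also,
\[
|D_j\Theta|\lesssim\|D_jH\|_\Fr(\|H\|_\Fr+\|D_jH\|_\Fr)^3.
\]
Lemma~\ref{lem:H}(a) and \eqref{eq:hyp} therefore give $\iota(\Theta)\lesssim\iota(F_1)\to0$.

Along a further subsequence, $\sigma(\Theta)$ either tends to zero or is bounded away from zero. In the first case $\Theta=E\Theta+o_P(1)$. In the second, \eqref{eq:moo} and \eqref{eq:cw} give $\limsup\pr(|\Theta|\le t)=O(t^{1/(4d)})$. In both cases $1/\Theta=O_P(1)$. Since $\Theta\le\|H\|^2\|H\|_\Fr^2$ and $\|H\|_\Fr=O_P(1)$, we get $1/\|H\|=O_P(1)$. By Lemma~\ref{lem:H}(a), $\kappa_n\hat\lambda\to\infty$ in probability. The coverage tends to one along this subsequence. \qed

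\subsection{Proof of the statements in Example~\ref{ex:grid}}

Write $\chi_k$ and $\chi_l'$ for the row and column variables. The zero margins give $F=F_1=N^{-2}\sum_{k,l}y_{kl}\chi_k\chi_l'$. Hence $v_n=N^{-2}$, $\iota(F)^2=N^{-3}$ and $\|A^\circ(F)\|=\|y\|/N^2$. The formula for $\rho_n$ follows from \eqref{eq:abs}.

If $y_{kl}=(-1)^{k+l}$, then $NF=XX'$, where $X=N^{-1/2}\sum_k(-1)^k\chi_k$ and $X'$ is its column analogue. These two variables are independent and asymptotically standard normal. By Lemma~\ref{lem:quad}, $X\diamond X=X^2-1+o_P(1)$, and likewise for $X'$. They involve disjoint coordinates, so
\[
\cV(XX',XX')=X^2X'^2-(X\diamond X)(X'\diamond X')=X^2+X'^2-1+o_P(1).
\]
The two limits now follow from \eqref{eq:lin} and Lemma~\ref{lem:vhat}. Finally, $\hat v_0=0$. When $\hat v_1<0$, the Wald interval is thus the single point $\hat\tau$, and $\pr(\hat\tau=\tau)\to0$ because $\xi_1\xi_2$ has no atom. \qed

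\end{document}
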